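\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\J}{\mathcal J}
\newcommand{\Rev}{\mathcal R}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{frontmatter}

\title{Computing the Stackelberg Premium in Competitive Insurance Markets: An Optimal Algorithm and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the cost of computing an exact equilibrium premium in the game of Hu and Kong, where one reinsurer quotes a constant common rate to $N$ insurers with relative performance concerns. Their threshold continuation procedure takes $O(N^2)$ operations. We show that $O(N\log N)$ operations suffice and that no algebraic computation tree does better. When insurers differ only in their relative performance parameters, the complexity changes at an explicit value of the reinsurer's risk tolerance: it is $O(N)$ at or above this value and $\Theta(N\log N)$ below it.

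These results depend on the assumption that all insurers load positively on a single common claim shock. If just one loading is negative, $\Theta(N^2)$ retention configurations can occur as the premium varies. An optimal premium can then be found in $O(N^2)$ operations, and under the 3SUM hypothesis the exponent cannot be lowered, even for deciding whether any premium benefits the reinsurer. With a fixed number $d$ of common shocks and loadings of either sign, the largest number of configurations is $\Theta(N^{d+1})$. When $d$ is unrestricted, all $3^N$ configurations can occur in one market, and the premium problem is NP-hard. The insurers' equilibrium is unique throughout.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A reinsurer that sets its own price must anticipate how much risk each client will cede. If the clients compare their results with one another and are hit by the same claim shocks, their decisions are coupled. The demand for reinsurance is then the solution of a game, and the reinsurer's objective can have many local maxima. Computing an equilibrium premium is therefore a global optimization problem, although the premium is a single number.

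Stackelberg reinsurance games with one insurer are studied in \cite{ChenShen,LiYoung}, and competition among many insurers in \cite{BoWangZhou}. Hu and Kong \cite{HK} combine the two. In their model, each of $N$ insurers passes once from full cession through partial retention to full retention as the premium rises. By following these at most $2N$ thresholds, they find an optimal premium in $O(N^2)$ operations and avoid examining all $3^N$ retention configurations. Their later paper \cite{HK2} treats $K$ premium classes by a hyperplane arrangement in $O(N^{2K+2})$ operations. To our knowledge, $O(N^2)$ is the best available bound for a common premium, and no lower bound has been given.

Similar sweeps appear in pricing with positive network externalities \cite{CBO,ChenEtAl}. Negative influences are known to cause difficulty there. They make the buyers' equilibrium at a given price PPAD-hard to compute in \cite{ChenEtAl}, and a related pricing problem is NP-complete \cite{Schwahn}. Sugishita and Carvalho \cite{SC} prove NP-completeness for bilevel linear programs with one leader variable, which may be a price. Exponentially long solution paths are known for the Lasso and for support vector machines \cite{MairalYu,GJM}. These constructions are free to choose a network, a constraint matrix or a data matrix. In \cite{HK}, the followers interact through one scalar, and the leader's objective is fixed by the followers' parameters and the leader's risk tolerance. The earlier results therefore do not settle the complexity of this model.

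We ask how far the quadratic bound can be lowered, and how far the model can be widened before the threshold method fails. We obtain three groups of results.

First, the premium problem of \cite{HK} has complexity $\Theta(N\log N)$ in the algebraic computation tree model. The upper bound comes from a dynamic convex hull. The lower bound applies to every algorithm in this model, whether or not it lists the thresholds. It already holds for insurers that differ only in their relative performance parameters, and for such markets we determine exactly when it holds: the reinsurer's risk tolerance must lie below an explicit critical value. At or above that value, linear time suffices. For these markets, the same value decides whether the mean field premium is unique for every distribution of the relative performance parameter. This answers, in that setting, a uniqueness question raised in \cite{HK}.

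Second, we allow one insurer to load negatively on the common shock, as an annuity provider among life insurers would on mortality. This change raises the worst-case number of configurations from linear to quadratic. It also makes the problem 3SUM-hard, so our $O(N^2)$ algorithm for this case has the optimal exponent under the 3SUM hypothesis. As in \cite{GO}, the reduction represents a solution of 3SUM by three concurrent lines. Here the equilibrium path must also be made to pass through every candidate point.

Third, we allow $d$ common shocks with loadings of either sign. For fixed $d$, the largest number of configurations is $\Theta(N^{d+1})$. For $d=N-1$, every one of the $3^N$ configurations can occur. When $d$ is part of the input the problem is NP-hard, and under the exponential time hypothesis the exponent of the running time cannot be $o(d)$.

Section~\ref{sec:model} sets up the game and the models of computation. Section~\ref{sec:positive} treats the original market, and Section~\ref{sec:signed} treats signed and multiple loadings. Section~\ref{sec:numerics} applies the results to the parameters used in \cite{HK}, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

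\section{Finite-Player Stackelberg--Nash Game}\label{sec:model}

\subsection{Model Formulation and Follower Response}

There are $N\ge2$ insurers. The claims of insurer $i$ follow
\[
dC^i_t=a_i\,dt-u_i\cdot dW^0_t-\sqrt{w_i}\,dW^i_t ,
\]
where $W^0$ is a $d$-dimensional Brownian motion, the $W^i$ are scalar Brownian motions, and all are independent. Here $a_i>0$ is the expected claim rate, $u_i\in\R^d$ is the \emph{loading} on the common shocks, and $w_i>0$ is the idiosyncratic variance. The model of \cite{HK} has $d=1$ and $u_i>0$ for all $i$; in its notation, $u_i=v^{i,0}$ and $w_i=(v^i)^2$. We call this a \emph{positive one-factor market}.

The reinsurer announces a constant rate $p$. Insurer $i$ retains a constant share $q_i\in[0,1]$ of its claims and pays $(1-q_i)p$ per unit time to cede the rest. It has exponential utility, with risk tolerance $\gamma_i>0$, for its terminal wealth minus $\theta_i\in[0,1]$ times the average terminal wealth of all insurers. The reinsurer holds the ceded business, scaled by $1/N$, and has exponential utility with risk tolerance $\gamma^L>0$. We omit the investment decisions of \cite{HK}, which separate from the choices of $p$ and $q_i$.

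Let $\Pi$ be the projection onto $[0,1]$. For $V\in\R^d$, put
\[
s_i=|u_i|^2+w_i\Big(1-\frac{\theta_i}N\Big),\qquad
I_i(p,V)=\frac{\gamma_i(p-a_i)+\theta_i\,u_i\cdot V}{s_i},\qquad
F(p,V)=\frac1N\sum_{i=1}^N u_i\,\Pi\big(I_i(p,V)\big).
\]
The next lemma extends \cite[Proposition 2.5]{HK} by the same argument.

\begin{lemma}[Follower response]\label{lem:follower}
For each $p$, the equation $V=F(p,V)$ has a unique solution $\widehat V(p)$, which is continuous in $p$. The unique constant Nash equilibrium of the insurers is $\widehat q_i(p)=\Pi(I_i(p,\widehat V(p)))$. All insurers cede fully if $p\le\min_i a_i$, and all retain fully if $p$ is large enough.
\end{lemma}
\begin{proof}
See \ref{app:model}.
\end{proof}

An \emph{optimal premium} is a maximizer of the reinsurer's certainty equivalent per unit time,
\begin{equation}\label{eq:J}
\J(p)=\frac1N\sum_i(1-\widehat q_i(p))(p-a_i)
-\frac1{2\gamma^L}\Big[\,|\bar u-\widehat V(p)|^2+\frac1{N^2}\sum_i w_i(1-\widehat q_i(p))^2\Big],
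\end{equation}
where $\bar u=\frac1N\sum_iu_i$. The optimal premiums are the premiums of the constant Stackelberg--Nash equilibria. By Lemma~\ref{lem:follower}, they exist, they exceed $\min_i a_i$, and $\max\J\ge0$. Adding one constant to $p$ and to every $a_i$ changes nothing. In constructions we may therefore let $p$ and $a_i$ be arbitrary real numbers and translate them afterwards.

The \emph{retention configuration} at $p$ records, for each $i$, whether $\widehat q_i(p)$ is $0$, in $(0,1)$, or $1$. Following the viewpoint of \cite{HK2}, consider the \emph{switching hyperplanes} $\{I_i=0\}$ and $\{I_i=1\}$ in the space of pairs $(p,V)$. Let $\Phi(p,V)$ be the right-hand side of \eqref{eq:J} with $V$ in place of $\widehat V(p)$ and $\Pi(I_i(p,V))$ in place of $\widehat q_i(p)$. On each closed cell of the arrangement, $F$ is affine and $\Phi$ is a polynomial of degree at most two. We call their coefficients the \emph{cell data}. Crossing a hyperplane in a given direction changes the cell data by an increment that depends only on that hyperplane. Once coincident hyperplanes have been merged, an update costs $O(1)$ operations for fixed $d$.

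\subsection{Models of Computation}

The input consists of $\gamma^L$ and $(a_i,\gamma_i,\theta_i,u_i,w_i)_{i\le N}$. Our upper bounds count arithmetic operations and comparisons on a real RAM. The unconditional lower bound concerns deterministic \emph{algebraic computation trees}, one for each $N$. These may use $+,-,\times,\div$, square roots, sign tests and arbitrary real constants, and their cost is their depth. The procedure of \cite{HK} and our algorithms unfold into such trees. We use the following theorem of Ben-Or \cite{BenOr}: a tree that decides membership in a set $W\subset\R^N$ with $\nu$ connected components has depth at least $c_1\log\nu-c_2N$, where $c_1,c_2>0$ are absolute constants.

Two standard hypotheses appear in Section~\ref{sec:signed}; see \cite{VW}. In 3SUM, one is given three sets $A,B,C$ of $n$ integers of absolute value at most $n^4$, and asks whether $(A+B)\cap C\ne\emptyset$. The \emph{3SUM hypothesis} says that this cannot be decided in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. Our reduction runs on both the word RAM and the real RAM, so its conclusion holds in whichever model the hypothesis is assumed. The \emph{exponential time hypothesis} (ETH) says that 3-SAT with $n$ variables needs time $2^{\Omega(n)}$. It implies that the existence of a $k$-clique in an $n$-vertex graph cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$ \cite{CHKX}.

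\section{Positive One-Factor Markets}\label{sec:positive}

\subsection{A Faster Threshold Continuation}

The procedure of \cite{HK} scans the insurers to locate each new threshold. That scan can be replaced by one query to a planar convex hull.

\begin{proposition}[Upper bound]\label{prop:upper}
In a positive one-factor market, all thresholds and an optimal premium can be computed in $O(N\log N)$ operations. For a given $p$, the value $\J(p)$ can be computed in $O(N)$ operations.
\end{proposition}
\begin{proof}
See \ref{app:upper}.
\end{proof}

\subsection{Lower Bound and Critical Risk Tolerance}

Listing the thresholds in order requires sorting. The reinsurer, however, needs only one maximizer, and the follower equilibrium at a given premium can be found without sorting. A linear-time algorithm is therefore conceivable. The next theorem identifies when one exists for markets whose only heterogeneity is in $\theta_i$.

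\begin{theorem}[Complexity under heterogeneity in $\theta$]\label{thm:dichotomy}
Fix $a,\gamma,u,w,\gamma^L>0$. Consider the markets with $d=1$ and $(a_i,\gamma_i,u_i,w_i)=(a,\gamma,u,w)$ for all $i$, with input $(\theta_1,\dots,\theta_N)\in[0,1]^N$. Define
\[
\gamma_c=\frac{\gamma\,u^4}{w\,(u^2+w)} .
\]
\begin{enumerate}
\item[(i)] If $\gamma^L\ge\gamma_c$, then $O(\sqrt N)$ insurers retain fully at any optimal premium, and an optimal premium can be computed in $O(N)$ operations.
\item[(ii)] If $\gamma^L<\gamma_c$, then every algebraic computation tree that outputs an optimal premium for all inputs has depth $\Omega(N\log N)$.
\end{enumerate}
The implied constants depend only on the fixed parameters. In particular, the premium problem for positive one-factor markets has complexity $\Theta(N\log N)$ in this model of computation.
\end{theorem}
\begin{proof}
See \ref{app:cutoff}--\ref{app:lower}.
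\end{proof}

The proof of (ii) considers all markets in which the reinsurer's value is at most a prescribed level. In a suitable order, this family has a greatest element, unique up to relabeling the insurers. Below $\gamma_c$, that element approximates a population for which the reinsurer is indifferent over an interval of premiums. Such a population is an analogue of the equal-revenue distribution of auction theory. The greatest element then has $e^{\Omega(N\log N)}$ relabelings, and an optimal premium lets one recognize them with $O(N)$ further operations.

The same calculations apply to the mean field game of \cite[Section 3]{HK}. There, $\theta$ is a random variable, averages become expectations, $s_i$ becomes $u^2+w$, and the last sum in \eqref{eq:J} disappears.

\begin{corollary}[Mean field uniqueness]\label{cor:mf}
Fix the parameters of Theorem~\ref{thm:dichotomy}, and put $\rho=u^2/(u^2+w)$ and $k=\gamma\rho/(2\gamma^L)$. If $\gamma^L\ge\gamma_c$, then for every law of $\theta$ on $[0,1]$ the mean field optimal premium is unique and equals
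\begin{equation}\label{eq:closed}
a+\frac{u^2+w}{\gamma}\cdot\frac{(1-m)(1-m+2k)}{2(1-m+k)},\qquad m=\rho\,\mathbb E[\theta].
\end{equation}
If $\gamma^L<\gamma_c$, there is a law of $\theta$ for which every premium in some interval of positive length is optimal, with positive value.
\end{corollary}
\begin{proof}
See \ref{app:mf}.
\end{proof}

\section{Markets with Signed Loadings}\label{sec:signed}

\subsection{Layered Markets}

When loadings may have either sign, the follower equilibrium is still unique, but retentions need not be monotone in $p$. To build examples, we use insurers of very different sizes. A large insurer affects a small one and hardly feels it in return, so influence runs almost entirely in one direction.

\begin{definition}[Layered system]
A layered system with $d+1$ levels consists of $N\ge2$ gates. Gate $i$ has a level $\ell_i\in\{1,\dots,d+1\}$, a weight $\omega_i\in\R$, and an incentive
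\[
G_i(p)=\mu_i(p-a_i)+\sum_{j<\ell_i}b_{ij}\,x_j(p),\qquad\text{where}\quad
x_j(p)=\sum_{i:\,\ell_i=j}\omega_i\,\Pi(G_i(p)),
\]
with $\mu_i>0$ and $a_i,b_{ij}\in\R$. Weights at level $d+1$ play no role and are set to zero. The revenue of gate $i$ is $(1-\Pi(G_i(p)))(p-a_i)$, and $\Rev(p)$ is the total revenue.
\end{definition}

\begin{lemma}[Realization]\label{lem:real}
Given a layered system, let $M$ be an integer that bounds $N$, $d$, and all $|b_{ij}|$, $|\omega_i|$ and $1/\mu_i$. There is a market with $N$ insurers, $d$ common shocks, the same $a_i$, and $\theta_i=\gamma^L=1$, such that for all $p\in\R$ and all $i$,
\[
\big|I_i(p,\widehat V(p))-G_i(p)\big|\le\frac1M,\qquad |N\J(p)-\Rev(p)|\le\frac1M .
\]
Its parameters are given by the rational formulas \eqref{eq:real1}--\eqref{eq:real2}. If $d=1$, then $u_i>0$ for every level-one gate with $\omega_i\ge0$ and every level-two gate with $b_{i1}>0$.
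\end{lemma}
\begin{proof}
See \ref{app:real}.
\end{proof}

\subsection{Number of Retention Configurations}

\begin{theorem}[Configurations along the premium axis]\label{thm:count}
For fixed $d\ge1$, every market has $O(N^{d+1})$ retention configurations, and an optimal premium can be computed in $O(N^{d+1})$ operations. Conversely, for all $d\ge1$ and $N\ge d+1$, there is a market with signed loadings in which at least
\[
\Big(2\Big\lfloor\frac N{d+1}\Big\rfloor+1\Big)^{d+1}
\]
configurations occur, each on a premium interval of positive length. For $d=N-1$, these are all $3^N$ configurations.
\end{theorem}
\begin{proof}
See \ref{app:count}.
\end{proof}

The example composes zigzag maps, a device familiar from the study of deep networks \cite{Telgarsky}. It shows that, for general claim correlations, a continuation in the premium may visit every configuration that brute-force enumeration would.

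\subsection{Hardness of the Leader's Problem}

Theorem~\ref{thm:count} limits only the methods that follow the equilibrium path. The next two theorems apply to all algorithms.

\begin{theorem}[One negative loading]\label{thm:3sum}
From a 3SUM instance of size $n$, one can construct in $O(n\log n)$ time a market with $d=1$ and $N=8n+3$ insurers that has the following properties.
\begin{enumerate}
\item[(i)] Exactly one loading is negative and the others are positive. All parameters are rationals with $O(\log N)$ bits.
\item[(ii)] At least $n^2$ retention configurations occur.
\item[(iii)] The instance has a solution if and only if $\max\J>0$. This can also be decided from any optimal premium by one comparison.
\end{enumerate}
Hence, under the 3SUM hypothesis, there is no $\varepsilon>0$ for which an algorithm can find an optimal premium, or decide whether $\max\J>0$, in time $O(N^{2-\varepsilon})$ on all one-factor markets satisfying (i).
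\end{theorem}
\begin{proof}
See \ref{app:3sum}.
\end{proof}

In this market, the insurer with the negative loading pulls $\widehat V(p)$ steadily down as $p$ rises, while $n$ other insurers push it up in turn. The aggregate exposure thus oscillates $n$ times. Through their relative performance concerns, the small insurers follow each oscillation.

\begin{theorem}[Many common shocks]\label{thm:np}
For rational data with signed loadings and with $d$ part of the input, computing an optimal premium is NP-hard. Under ETH, it cannot be done in time $f(d)L^{o(d)}$ for any computable $f$, where $L$ is the length of the input.
\end{theorem}
\begin{proof}
See \ref{app:np}.
\end{proof}

\begin{remark}
The hard markets of Theorem~\ref{thm:dichotomy} have types in a fixed compact set. Those of this section do not: for fixed $d$, their parameters range over scales that are polynomial in $N$. All our lower bounds are worst-case statements about exact optimization.
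\end{remark}

\section{Numerical Illustrations}\label{sec:numerics}

The mean field examples in \cite[Section 5.2]{HK} use $a=\gamma=1$, $u=0.7$ and $w=0.09$. These give $\gamma_c=0.2401/0.0522\approx4.60$, and the two examples lie on opposite sides of this value.

The first example has $\gamma^L=5$ and uniform $\theta$. Formula \eqref{eq:closed} gives the premium $1.189$, in agreement with the value reported there. By Corollary~\ref{cor:mf}, every law of $\theta$ with mean $1/2$ gives the same premium, and no law gives two. This is a mean field statement; \cite{HK} exhibits a tie for $N=2$ at the same $\gamma^L$.

The second example has $\gamma^L\approx1.2549$ and two optimal premiums. For this $\gamma^L$, the construction in Step 1 of \ref{app:lower} with $\lambda=0.15$ gives a law with mass about $0.752$ at $\theta=0$ and a density on about $[0.675,0.846]$. Its optimal premiums fill an interval, approximately $[1.313,1.349]$. The finite-player problem at these parameters needs $\Omega(N\log N)$ operations.

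\section{Conclusion}\label{sec:conclusion}

The quadratic cost of threshold continuation in \cite{HK} can be lowered to $N\log N$, and algebraic computation trees cannot lower it further. The improvement relies on the positivity of every loading. With one exception to positivity, the exponent two is optimal under the 3SUM hypothesis, and with many signed factors the problem is NP-hard.

Three questions remain open. For fixed $d\ge2$, we do not know whether an optimal premium can be found in $O(N^{d+1-\varepsilon})$ operations. We have not extended Theorem~\ref{thm:dichotomy}(ii) to randomized algorithms. Finally, it would be useful to know whether the quadratic barrier persists when all insurers are of comparable size and a positive fraction have negative loadings.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

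\section{Proofs in Section~\ref{sec:model}}\label{app:model}

We prove Lemma~\ref{lem:follower}. Put $V=\frac1N\sum_jq_ju_j$ and $V_{-i}=V-q_iu_i/N$. Terminal wealths are Gaussian. Up to a positive factor and an additive constant, the certainty equivalent of insurer $i$ is therefore
\[
\big(\gamma_i(p-a_i)+\theta_iu_i\cdot V_{-i}\big)q_i-\tfrac12(1-\theta_i/N)(|u_i|^2+w_i)q_i^2 .
\]
This is strictly concave in $q_i$, with derivative $s_i(I_i(p,V)-q_i)$. Hence $q$ is an equilibrium if and only if $q_i=\Pi(I_i(p,V))$ for all $i$. Equilibria thus correspond to solutions of $V=F(p,V)$.

The map $F$ is Lipschitz in $p$, and it is Lipschitz in $V$ with constant $\frac1N\sum_i\theta_i|u_i|^2/s_i<1$. This gives existence, uniqueness and continuity. If $p\le\min_ia_i$, then $V=0$ is the fixed point and all incentives are nonpositive. Since $\widehat V$ is bounded, all incentives exceed one for large $p$. \qed

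\section{Proofs in Section~\ref{sec:positive}}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The switching lines have the form $p+bV=c$, with $b=\theta_iu_i/\gamma_i\ge0$ and $c\in\{a_i,\,a_i+s_i/\gamma_i\}$. Represent each line by the point $(b,c)$, and merge equal points by sorting. Store the points in the dynamic convex hull of \cite[Theorem 1]{JB}. It supports insertions and deletions in amortized time $O(\log N)$, and extreme-point and tangent queries in time $O(\log N)$.

Start at a premium $p'<\min_ia_i$, where all insurers cede fully. We maintain the invariant that $p'+b\widehat V(p')\le c$ for the stored points and $p'+b\widehat V(p')\ge c$ for the deleted ones. We also maintain the cell data obtained by crossing the deleted lines. With these data, the fixed-point equation has the solution $V=\alpha+\beta p$, and $\beta\ge0$ because the loadings are positive. Along this solution every $p+bV$ is strictly increasing. It therefore equals $\widehat V(p)$ from $p'$ up to the minimum, over the stored points, of
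\[
\tau(b,c)=\frac{c-b\alpha}{1+b\beta}.
\]
If $\beta=0$, the minimum is found by an extreme-point query. If $\beta>0$, then
\[
\tau(b,c)=\frac1\beta\Big(\frac{c+\alpha/\beta}{b+1/\beta}-\alpha\Big).
\]
The inner fraction is the slope from $(-1/\beta,-\alpha/\beta)$ to $(b,c)$. The former point lies strictly to the left of all stored points, so a tangent query finds the minimum.

On the interval just found, $\J(p)=\Phi(p,\alpha+\beta p)$ has degree at most two and is maximized in $O(1)$ operations. We then move $p'$ to the end of the interval, delete a minimizing point, and update the cell data. The invariant is preserved, and ties only produce intervals of length zero. After at most $2N$ steps, all insurers retain fully and $\J=0$. The best recorded candidate is optimal.

For the second claim, we use median search as in \cite{Brucker}. For fixed $p$, the function $V\mapsto V-F(p,V)$ is strictly increasing. It is an affine function plus at most $2N$ multiples of hinges $(V-e)_+$. Find the median of the unresolved kinks $e$ in linear time \cite{BFPRT}, and evaluate the function there. The sign shows on which side the root lies. At least half of the unresolved hinges are affine on that side and can be absorbed into the affine part. The total cost of finding $\widehat V(p)$ is $O(N+N/2+\cdots)=O(N)$, and \eqref{eq:J} then gives $\J(p)$. \qed

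\subsection{A Cutoff Representation}\label{app:cutoff}

For the rest of this appendix we work in the setting of Theorem~\ref{thm:dichotomy}. The letters $c,C$ denote positive constants that depend only on the fixed parameters. With $\rho$ and $k$ as in Corollary~\ref{cor:mf},
\begin{equation}\label{eq:crit}
\gamma^L\ge\gamma_c\iff\rho\le t_0:=\frac1{1+2k}.
\end{equation}
Define
\[
\eta=\frac{1-\rho}{\rho N},\qquad x=\frac{\gamma(p-a)}{u^2+w},\qquad
z_i=\frac{\rho\theta_i}{1-\eta\rho\theta_i},\qquad r=\frac\rho{1-\eta\rho}.
\]
The map $\theta_i\mapsto z_i$ is an increasing bijection from $[0,1]$ onto $[0,r]$, and $\rho\le r\le2\rho/(1+\rho)<1$. We encode the market by the function
\[
g(t)=\frac1N\sum_i(t-z_i)_+ .
\]
Let $\mathcal G_N$ be the set of functions obtained in this way. It consists exactly of the convex piecewise linear functions with slopes in $\{0,1/N,\dots,1\}$ that vanish on $(-\infty,0]$ and have slope one on $[r,\infty)$. Thus $\mathcal G_N$ is closed under pointwise maxima. The restriction of $g$ to $[0,1]$ determines $\theta$ up to permutation, and $t-1\le g(t)\le t$ for $t\ge0$.

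For numbers $t,g\ge0$, put
\begin{equation}\label{eq:Psi0}
\Psi_0(t,g)=x_0D_0-kD_0^2,\qquad x_0=1-\frac t{1+g},\qquad D_0=\frac g{1+g}.
\end{equation}

\begin{lemma}\label{lem:cutoff}
For each market there is a decreasing bijection $x\mapsto t$ from $(0,1]$ onto $[0,\infty)$ such that insurer $i$ retains fully if and only if $z_i\ge t$. Write $\Psi_g(t)$ for the corresponding value of $\gamma\J(p)/(u^2+w)$. Then:
\begin{enumerate}
\item[(a)] $|\Psi_g(t)-\Psi_0(t,g(t))|\le(2+3k)\eta\le C/N$.
\item[(b)] If $\tilde g\in\mathcal G_N$, $\tilde g\ge g$ and $\tilde g(t)=g(t)$, then $\Psi_{\tilde g}(t)\le\Psi_g(t)$.
\item[(c)] $\sup_{t\ge0}\Psi_g(t)=\gamma\max\J/(u^2+w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\widehat V(p)/u$ be the mean retention, and put $D=1-Q$ and $y=Q+\eta x$. The incentive of insurer $i$ is
\[
\frac{x+\rho\theta_iQ}{1-\eta\rho\theta_i}=x+z_iy .
\]
By \cite[Proposition 2.6]{HK}, $Q$ is continuous and nondecreasing in $x$ and vanishes at $x=0$. It is positive for $x>0$. Hence $t=(1-x)/y$ is the required bijection, and $1-\widehat q_i=y(t-z_i)_+$.

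Averaging gives $D=yg(t)$. Substituting this and $x=1-ty$ into $y=1-D+\eta x$ gives
\[
y=\frac{1+\eta}{1+g(t)+\eta t}.
\]
So $x$, $y$ and $D$ depend only on $t$ and $g(t)$. Since $\frac1N\sum_i(t-z_i)_+^2=2\int_0^tg$, formula \eqref{eq:J} becomes
\[
\Psi_g(t)=xD-kD^2-2k\eta y^2\int_0^tg(s)\,ds .
\]
This proves (b).

The last term is $k\eta$ times the average of $(1-\widehat q_i)^2$, so it is at most $k\eta$. Because $t\le1+g(t)$, we have $1\le y(1+g(t))\le1+\eta$. Hence $|D-D_0|\le\eta$ and $|x-x_0|\le\eta$. All four numbers lie in $[0,1]$, and (a) follows. Finally, $\J<0$ for $x\le0$ and $\J=0$ for $x\ge1$, which gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}(i)}\label{app:linear}

We may assume that $N$ is large. Let $m\in[0,r]$ be the mean of the $z_i$. Since $g(t)\ge t-m$, we have $x_0\ge(1-m)(1-D_0)$ along the graph of $g$. As $t$ varies, $D_0$ takes every value in $[0,1)$. Therefore
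\begin{equation}\label{eq:A}
\sup_t\Psi_0(t,g(t))\ge\max_{0\le D<1}\big[(1-m)D(1-D)-kD^2\big]=\frac1{4A},\qquad
A:=\frac1{1-m}+\frac k{(1-m)^2}\le C .
\end{equation}
By Lemma~\ref{lem:cutoff}, the optimal value is positive, and the cutoff $t^*$ of any optimal premium satisfies
\[
\Psi_0(t^*,g(t^*))\ge\frac1{4A}-\frac CN .
\]
Since $\Psi_0(t,g(t))\le g(t)\le t$, this gives $t^*\ge g(t^*)\ge c$.

Suppose that some insurer retains fully at this premium, so that $t^*\le r$. Convexity, $g(0)=0$ and $g(r)=r-m$ give $g(t^*)\le t^*(r-m)/r$. Thus $m<r$, and $x_0\le1-D_0\,r/(r-m)$ at $t^*$. It follows that
\[
\Psi_0(t^*,g(t^*))\le D_0-BD_0^2\le\frac1{4B},\qquad B:=k+\frac r{r-m}.
\]
Comparing the two bounds gives $B-A\le C/N$. On the other hand, $r-m\le r(1-m)$, and \eqref{eq:crit} gives $(1-r)/r=(1-\rho)/\rho-\eta\ge2k-\eta$. Hence
\begin{equation}\label{eq:BA}
B-A=\frac{m(1-r)}{(r-m)(1-m)}-\frac{km(2-m)}{(1-m)^2}\ge\frac{m(km-\eta)}{(1-m)^2}.
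\end{equation}
We conclude that $m\le C/\sqrt N$. The number of indices with $z_i\ge t^*$ is at most $Nm/t^*$, and hence at most some integer $n_0=O(\sqrt N)$ that does not depend on $\theta$.

Just above $p=a$ all insurers retain partially, and they reach full retention in decreasing order of $\theta_i$. Select the $n_0+1$ largest $\theta_i$ in linear time \cite{BFPRT} and sort them. Compute the cell data of the all-partial configuration. Then run the continuation until these insurers have reached full retention. Each step takes $O(1)$ operations because the order is known. The intervals visited contain every optimal premium, and the total cost is $O(N)$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}(ii)}\label{app:lower}

Now $t_0<\rho$. We again assume that $N$ is large.

\emph{Step 1: a population with an interval of indifference.}
For $0<\lambda<\lambda_0:=1/(4(1+k))$ and $g>0$, define
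\[
T(g)=1-2\lambda+(1-k-\lambda)g-\frac\lambda g,\qquad
g_1=\frac{2\lambda}{1-2\lambda},\qquad g_2=\sqrt{\frac\lambda{k+\lambda}} .
\]
Direct calculation from \eqref{eq:Psi0} gives
\begin{equation}\label{eq:identities}
\Psi_0(t,g)-\lambda=\frac{g\,(T(g)-t)}{(1+g)^2},\qquad
\partial_g\Psi_0(t,g)=\frac{1-t+g(1+t-2k)}{(1+g)^3}.
\end{equation}
The function $T$ is strictly concave. Its tangent at $g_1$ passes through the origin, and $T'(g_2)=1$. The inequality $g_1<g_2$ is equivalent to $\lambda<\lambda_0$. Put $t_j=T(g_j)$ for $j=1,2$.

As $\lambda\uparrow\lambda_0$, all of $g_1,g_2,t_1,t_2$ tend to $t_0$. At $t=t_0$, the numerator of $\partial_g\Psi_0$ is affine in $g$. It equals $1-t_0>0$ at $g=0$ and $t_0+t_0^2>0$ at $g=t_0$. We can therefore fix $\lambda$ so that
\begin{equation}\label{eq:mono}
t_2<\rho,\qquad \partial_g\Psi_0(t,g)\ge c\quad\text{for }t\in[t_1,t_2],\ 0\le g\le t .
\end{equation}

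Let $\widetilde T$ equal $T$ on $[g_1,g_2]$, and continue it along the two tangents on the rest of $[0,\infty)$. Then $\widetilde T$ is concave, $\widetilde T\ge T$, $\widetilde T(0)=0$ and $\widetilde T'\ge1$. Its inverse $h$ is convex, with $h(0)=0$ and $0<h'\le1$. Moreover, $h'$ is smooth and strictly increasing on $[t_1,t_2]$ and equals one on $[t_2,\infty)$. Thus $h(t)=\mathbb E(t-Z)_+$, where $Z\in[0,t_2]$ has distribution function $h'$ on $[0,\infty)$. By \eqref{eq:identities},
\begin{equation}\label{eq:flat}
\Psi_0(t,h(t))\le\lambda\quad\text{for all }t\ge0,\qquad\text{with equality exactly on }[t_1,t_2].
\end{equation}

\emph{Step 2: a greatest feasible market.}
Define $g^N\in\mathcal G_N$ by $g^N(t)=\frac1N\int_0^t\lfloor Nh'(s)\rfloor\,ds$ for $t\ge0$. Then $h-1/N\le g^N\le h$. The derivative $\partial_g\Psi_0$ is bounded on $\{g\ge0,\ 0\le t\le1+g\}$. So \eqref{eq:flat} and Lemma~\ref{lem:cutoff}(a) give
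\[
\lambda_N:=\sup_t\Psi_{g^N}(t)\le\lambda+C/N .
\]

Call $g\in\mathcal G_N$ \emph{feasible} if $\sup_t\Psi_g(t)\le\lambda_N$. The maximum of two feasible functions is feasible. Indeed, it dominates both and agrees with one of them at each $t$, so Lemma~\ref{lem:cutoff}(b) applies.

For fixed $t$, the value $\Psi_g(t)$ is continuous in $(z_1,\dots,z_N)$. The feasible vectors thus form a nonempty compact set. Choose a feasible $g^*$ that maximizes $\int_0^1g$, and let $z^*$ and $\theta^*$ be corresponding vectors. If $g$ is feasible, then so is $\max(g,g^*)$, and maximality forces $g\le g^*$ on $[0,1]$. Consequently,
\begin{equation}\label{eq:W}
W:=\Big\{\theta\in[0,1]^N:\ g\text{ is feasible and }\int_0^1g=\int_0^1g^*\Big\}
\end{equation}
is exactly the set of permutations of $\theta^*$.

\emph{Step 3: the set $W$ is large.}
We have $g^*\ge g^N\ge h-1/N$ on $[0,1]$. For $t\in[t_1,t_2]$, feasibility, Lemma~\ref{lem:cutoff}(a) and \eqref{eq:flat} give $\Psi_0(t,g^*(t))\le\Psi_0(t,h(t))+C/N$. Together with \eqref{eq:mono}, this yields
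\[
|g^*-h|\le C/N\qquad\text{on }[t_1,t_2].
\]

Let $S$ be the middle third of $[t_1,t_2]$. For $t\in S$, convexity places both one-sided derivatives of $g^*$ between its backward and forward difference quotients with step $N^{-1/2}$. Both derivatives are therefore within $CN^{-1/2}$ of $h'(t)$. They equal $\frac1N\#\{i:z_i^*<t\}$ and $\frac1N\#\{i:z_i^*\le t\}$.

It follows that the number $n$ of coordinates of $z^*$ in $S$ is at least $cN$, and that no value in $S$ is taken more than $C\sqrt N$ times. Permuting only these coordinates shows that
\[
|W|\ge\frac{n!}{(C\sqrt N)^n}\ge\Big(\frac n{eC\sqrt N}\Big)^n=e^{\Omega(N\log N)} .
\]

\emph{Step 4: reduction.}
Suppose that a tree of depth $H$ outputs an optimal premium $p^*$. We decide membership in $W$ as follows. Test whether $\theta\in[0,1]^N$, run the tree, and evaluate $\J(p^*)$ by Proposition~\ref{prop:upper}. By Lemma~\ref{lem:cutoff}(c), one comparison with a constant decides feasibility. Then compare $\int_0^1g=\frac1{2N}\sum_i(1-z_i)^2$ with the constant $\int_0^1g^*$.

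The resulting tree has depth $H+O(N)$. Since $W$ is finite, it has $|W|$ connected components. Ben-Or's theorem gives $H=\Omega(N\log N)$. With Proposition~\ref{prop:upper}, this also proves the last assertion of the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:mf}}\label{app:mf}

In the mean field game, $Q$ is again continuous and nondecreasing \cite[Section 3.2]{HK}. The calculation in Lemma~\ref{lem:cutoff} applies with $\eta=0$, $r=\rho$ and $g(t)=\mathbb E(t-\rho\theta)_+$. The normalized objective is then exactly $\Psi_0(t,g(t))$.

Let $\gamma^L\ge\gamma_c$, and let $t^*$ be optimal. If $t^*\le\rho$, the argument of \ref{app:linear} gives $B\le A$, and \eqref{eq:BA} forces $m=0$. So $g(t^*)=t^*-m$ holds whether or not $t^*\le\rho$, and hence $x=(1-m)(1-D)$ at the optimum. By \eqref{eq:A}, $D$ must be the unique maximizer $(1-m)/(2(1-m+k))$ of the quadratic there. This gives \eqref{eq:closed}.

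If $\gamma^L<\gamma_c$, take $\theta=Z/\rho$ with $Z$ from Step 1 of \ref{app:lower}, and apply \eqref{eq:flat}. \qed

\section{Proofs in Section~\ref{sec:signed}}

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

Note that $M\ge2$, and put $\delta=M^{-5d-15}$. For a gate $i$ of level $\ell$ and $1\le j\le d$, define
\begin{equation}\label{eq:real1}
u_{ij}=\begin{cases}\delta^{2\ell-1-j}\,b_{ij},&j<\ell,\\ \delta^\ell(\omega_i+\delta),&j=\ell,\\ 0,&j>\ell,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:real2}
s_i=\frac{\delta^{2\ell-1}}N,\qquad \gamma_i=\mu_is_i,\qquad w_i=\frac{s_i-|u_i|^2}{1-1/N}.
\end{equation}
Since $|u_i|^2\le4M^3\delta^{2\ell}<s_i$, we have $w_i>0$. With $\theta_i=1$, this $s_i$ agrees with the definition in Section~\ref{sec:model}. The claim about signs is immediate.

Fix $p$. Write $\widehat I_i=I_i(p,\widehat V(p))$ and $\widehat x_j=N\delta^{-j}\widehat V_j(p)$. From \eqref{eq:real1},
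\[
\Big|\widehat x_j-\sum_{i:\,\ell_i=j}\omega_i\widehat q_i\Big|\le M^2\delta,\qquad |\widehat x_j|\le2M^2 .
\]
For a gate of level $\ell$,
\[
\widehat I_i=\mu_i(p-a_i)+\sum_{j<\ell}b_{ij}\widehat x_j+\delta(\omega_i+\delta)\widehat x_\ell ,
\]
where the last term is absent if $\ell=d+1$.

Let $E_\ell$ be the largest value of $|\widehat I_i-G_i|$ over gates of level at most $\ell$, with $E_0=0$. Then $|\widehat x_j-x_j|\le M^2(E_j+\delta)$, and so
\[
E_\ell\le M^4(E_{\ell-1}+\delta)+4M^3\delta\le M^4(E_{\ell-1}+3\delta).
\]
By induction, $E_{d+1}\le3\delta(2M^4)^{d+1}\le3\delta M^{5d+5}\le1/M$.

If $\widehat q_i\ne\Pi(G_i)$, then $|G_i|\le2$, and therefore $|p-a_i|\le M(2+M^4)\le2M^5$. Thus $\sum_i(1-\widehat q_i)(p-a_i)$ differs from $\Rev(p)$ by at most $2M^6E_{d+1}$. Also $|u_i|^2\le\delta/N$ and $w_i\le2\delta/N$, so $N$ times the risk term in \eqref{eq:J} is at most $\delta$. Altogether,
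\[
|N\J(p)-\Rev(p)|\le7\delta M^{5d+11}\le1/M. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

For fixed $D\ge2$, an arrangement of $m$ hyperplanes in $\R^D$ has $O(m^D)$ faces and incidences, and its incidence graph can be built in $O(m^D)$ operations \cite{EOS,ESS}. Apply this to the switching hyperplanes, with $D=d+1$. The configuration at $p$ is determined by the face that contains $(p,\widehat V(p))$. This bounds the number of configurations.

To optimize, traverse the full-dimensional cells through their facets, updating the cell data. On each cell, the linear part of $F$ in $V$ has norm less than one. The affine equation $V=F(p,V)$ therefore defines a line parametrized by $p$. Its intersection with the closed cell is exactly the part of the graph of $\widehat V$ in that cell. We compute this intersection from the facets of the cell and maximize $\Phi$ on it. The closed cells cover the graph, and the total cost is $O(N^{d+1})$.

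For the example, let $n=\lfloor N/(d+1)\rfloor$ and define
\begin{equation}\label{eq:zigzag}
\xi_1=p,\qquad x_\ell=\sum_{m=0}^{n-1}\Pi(\xi_\ell-2m),\qquad \xi_{\ell+1}=(2n+1)(\xi_\ell-2x_\ell)+2n .
\end{equation}
Each $\xi_\ell$ is $(2n+1)^{\ell-1}p$ plus an affine function of $x_1,\dots,x_{\ell-1}$. So the incentives $\xi_\ell-2m$, for $1\le\ell\le d+1$ and $0\le m<n$, form a layered system with unit weights at the first $d$ levels. Any remaining gates are placed at level one with incentive $p$ and weight zero.

The integers cut $(-1,2n)$ into $2n+1$ open unit intervals. As $\xi_\ell$ ranges over these intervals, the $n$ gates $\xi_\ell-2m$ take $2n+1$ different configurations, and none of their incentives equals $0$ or $1$. The function $\xi_\ell-2x_\ell$ is affine on each interval. It equals $0$ at the even integers of $[-1,2n]$ and $-1$ at the odd ones. Hence $\xi_\ell\mapsto\xi_{\ell+1}$ maps each interval bijectively onto $(-1,2n)$.

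Every choice of one interval per level is therefore realized by some $p$. Fix one such $p$ for each of the $(2n+1)^{d+1}$ choices. Apply Lemma~\ref{lem:real} with $M$ so large that, at these premiums, all incentives are more than $1/M$ away from $\{0,1\}$. The market then has the same configurations at these premiums and, by continuity, near them. \qed

\subsection{Proof of Theorem~\ref{thm:3sum}}\label{app:3sum}

Shift $A$ and $B$ by a common integer and $C$ by twice that integer, and multiply all elements by $100$. We may then assume that $A,B,C\subset\{100,200,\dots,R\}$ with $R=O(n^4)$. Sort $A$ as $\alpha_1<\dots<\alpha_n$, and put
\[
N=8n+3,\qquad K=1000NR^2,\qquad c_i=\alpha_i-50,\qquad \alpha_0=2R-K-K/R .
\]

\emph{Construction.}
Level one has the following $2n+2$ gates, where $1\le i\le n$:
\[
\begin{array}{c|cccc}
\text{incentive}&N(p-c_i)&1+(p-c_i)/K&N(p-2R-5)&1+(p-2R)/K\\ \hline
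\text{weight}&R(\alpha_i-\alpha_{i-1})&0&0&-RK
\end{array}
\]
Let $\bar p$ be the projection of $p$ onto $[2R-K,2R]$, and define the staircase
\[
\phi(p)=\alpha_0+\sum_{i=1}^n(\alpha_i-\alpha_{i-1})\,\Pi(N(p-c_i)).
\]
Then $x_1\ge-RK$, and
\begin{equation}\label{eq:y}
y:=x_1-K=R\,(\phi(p)-\bar p).
\end{equation}

Put $\xi_j=jp+y$ for $j=1,2$. For $j=1$ and each $e\in B$, and for $j=2$ and each $e\in C$, level two has three \emph{probes}, with incentives
\[
1+\frac{\xi_j-c}D,\qquad (c,D)\in\{(e-8,\,2K),\ (e,\,K/2),\ (e+8,\,2K)\}.
\]
Such a gate has $\mu=j/D$, $b=1/D$ and $a=(K+c-D)/j$. Level two also has one \emph{guard}, with $a=K^2$ and incentive
\[
p-K^2+\frac{K^2}{K-2R}\,x_1=p+\frac{K^2(y+2R)}{K-2R}.
\]

Apply Lemma~\ref{lem:real} with $M=2RK$. The gate of weight $-RK$ receives a negative loading and all others receive positive loadings. This proves (i). The construction takes $O(n)$ operations after sorting.

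\emph{Step 1: revenue in the window.}
Let $\mathcal W=\{p:y>-4R\}$. If $p\le c_1$, then $y\le-K$. If $p\ge2R$, then $y=R(\alpha_n-2R)\in[-2R^2,-R^2]$. Hence $\mathcal W\subset(c_1,2R)$. Fix $p\in\mathcal W$.

A gate with incentive $N(p-c)$ has revenue $-(c-p)_+$, with error at most $1/(4N)$. A gate with incentive $1+(p-c)/K$ has revenue $(c-p)_+$, with error at most $4R^2/K$. The main terms at level one add up to $-5$.

For a probe, $(c-\xi_j)_+\le6R\le D$ and $|jp-c|\le4R$. Its revenue is therefore
\[
\frac{D-K+jp-c}{jD}\,(c-\xi_j)_+ ,
\]
which is within $48R^2/K$ of $\frac1j(1-K/D)(c-\xi_j)_+$. Let $\Lambda(s)=(8-|s|)_+$. The main terms of the three probes attached to $(j,e)$ add up to $\Lambda(\xi_j-e)/(2j)$.

The errors total at most $(n+1)/(4N)+0.048<1/8$. So, apart from the guard, the revenue on $\mathcal W$ is within $1/8$ of
\begin{equation}\label{eq:tents}
\frac12\sum_{e\in B}\Lambda(\xi_1-e)+\frac14\sum_{e\in C}\Lambda(\xi_2-e)-5 .
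\end{equation}
The guard's revenue is nonpositive on $\mathcal W$. Within each sum the supports are disjoint, so the first two terms of \eqref{eq:tents} are at most $4$ and $2$, respectively.

\emph{Step 2: every pair in $A\times B$ is visited.}
For $\alpha\in A$ and $\beta\in B$, take $p=\alpha+(\alpha-\beta)/(R-1)$. Then $|p-\alpha|\le1$ and $\phi(p)=\alpha$. By \eqref{eq:y}, $|y|\le R$ and $\xi_1=\beta$. In particular, $p\in\mathcal W$, and the guard's revenue is zero because its incentive exceeds one.

At this premium, the gate $N(p-c_i)$ retains fully exactly when $\alpha_i\le\alpha$. The probe with $j=1$ and $c=e-8$ retains fully exactly when $e\le\beta$. All these incentives are at least $4/K>1/M$ away from one, so the same statements hold in the market. Different pairs thus give different configurations, which proves (ii).

If $\alpha+\beta\in C$, then $\xi_2=\beta+p$ is within one of this element of $C$. Hence
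\[
\Rev(p)\ge4+\tfrac74-5-\tfrac18>\tfrac12,
\]
and $\J(p)>0$.

\emph{Step 3: positive value in the window requires a solution.}
Suppose that both sums in \eqref{eq:tents} are positive at some $p\in\mathcal W$. Then $|\xi_1-\beta|<8$ and $|\xi_2-\chi|<8$ for some $\beta\in B$ and $\chi\in C$. So $p=\xi_2-\xi_1$ is within $16$ of $\chi-\beta$, a multiple of $100$, and $p$ lies in no interval $[c_i,c_i+1/N]$. Since $p>c_1$, we get $\phi(p)=\alpha$ for some $\alpha\in A$.

Both $\xi_1$ and $p$ lie in $(0,2R)$, so $|y|\le2R$. By \eqref{eq:y}, $|p-\alpha|\le2$. Therefore $|\alpha+\beta-\chi|<18$, which forces $\alpha+\beta=\chi$. If the instance has no solution, it follows that $\Rev\le4-5+\frac18$ on $\mathcal W$, and $\J<0$ there.

\emph{Step 4: premiums outside the window.}
Let $p\notin\mathcal W$ and $p\le2RK$. The guard's incentive is at most $p-2RK\le0$, so its revenue is at most $2RK-K^2$. Any other gate has positive revenue only if its incentive is below one. Since $x_1\ge-RK$, this implies $p-a\le(R+2)K$. Thus
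\[
\Rev(p)\le2RK-K^2+N(R+2)K<-1,
\]
and $\J(p)<0$.

Now let $p>2RK$. Then $x_1\ge K-2R^2\ge K/2$, and every gate other than the guard has incentive at least two. So does the guard if $p\ge K^2$. In the market, each insurer therefore either retains fully or has $p<a_i$. By \eqref{eq:J}, $\J(p)\le0$.

If the instance has a solution, then $\max\J>0$ and every optimal premium lies in $\mathcal W$, hence below $2R$. Otherwise $\max\J=0$ and every optimal premium exceeds $2RK$. Translating all $a_i$ to positive values shifts these bounds by a known constant. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

Consider a graph with vertex set $\{1,\dots,n-1\}$ and an integer $k$ with $2\le k<n$. Let $E$ be the set of ordered pairs of adjacent vertices. Use \eqref{eq:zigzag} for levels $1,\dots,k$. We have $x_\ell=m$ when $\xi_\ell\in(2m-1,2m)$. By the argument in \ref{app:count}, the vector $(x_1,\dots,x_k)$ thus visits every point of $\{0,\dots,n\}^k$ as $p$ ranges over $[-1,2n]$.

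Put $h=1/(10n)$, $\nu=h/(2n)$ and $\tau(s)=\Pi(2+s/h)-\Pi(s/h-1)$. Then $0\le\tau\le1$, with $\tau(s)=1$ for $|s|\le h$ and $\tau(s)=0$ for $|s|\ge2h$. Using two gates for each copy of $\tau$, let level $k+1$ compute
\[
x_{k+1}=\sum_{\ell\le k}\ \sum_{v=1}^{n-1}\tau(\nu p+x_\ell-v)
+\sum_{\ell<\ell'\le k}\ \sum_{(v,v')\in E}\tau(\nu p+x_\ell+nx_{\ell'}-v-nv').
\]
There are $\kappa=k+\binom k2$ inner sums. Each is at most one, because its terms have disjoint supports. If the graph has a $k$-clique, then $x_{k+1}=\kappa$ at some $p\in[-1,2n]$.

Conversely, suppose that $x_{k+1}>\kappa-1$ at some real $p$. Then every inner sum is positive. For $p<-1$ we have $x_1=0$, and for $p>2n$ we have $x_1=n$; in both cases the first inner sum vanishes. So $p\in[-1,2n]$ and $|\nu p|\le h$. Each $x_\ell$ is then within $3h$ of a vertex $v_\ell$. For $\ell<\ell'$, some $(v,v')\in E$ satisfies
\[
|v_\ell+nv_{\ell'}-v-nv'|<3h(n+2)<1 .
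\]
Hence $(v_\ell,v_{\ell'})=(v,v')$, and the $v_\ell$ form a $k$-clique.

The revenue of any gate is at most $(1+\sum_j|b_{ij}|\sup|x_j|)/\mu_i$. On $[-1,2n]$ it is at least $-(2n+|a_i|)$. We can therefore compute an integer $C_0\ge n$, of polynomial bit length, such that the total revenue of the gates so far is at most $C_0$ everywhere and at least $-C_0$ on $[-1,2n]$.

Put $H=4C_0+12$. Add one gate at level $k+2$, with $a=-H(\kappa-\frac12)$ and incentive $p-a-Hx_{k+1}$. If there is a $k$-clique, this gate cedes fully at a premium where $x_{k+1}=\kappa$, and its revenue there is at least $H(\kappa-\frac12)-1$. If there is none, its revenue is at most $H(\kappa-1)+1$ for all $p$. With $H_0=H(\kappa-\frac34)$, we obtain $\sup\Rev\ge H_0+2$ in the first case and $\sup\Rev\le H_0-2$ in the second.

Lemma~\ref{lem:real} gives a market with $d=k+1$ and $N=O(k^2n^2)$, constructed in time polynomial in $n$ and $k$. Any optimal premium $p^*$ satisfies $\Rev(p^*)\ge\sup\Rev-1$. So the graph has a $k$-clique if and only if $\Rev(p^*)>H_0$, and $\Rev(p^*)$ can be evaluated level by level in polynomial time. Both assertions follow from the corresponding results for the clique problem. \qed

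\end{document}
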